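# On the Sample Cost of Adversarial Robustness When the Optimal Policy Is Already Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

In an intrinsic state-adversarial Markov decision process (ISA-MDP), attacks on observations preserve the optimal actions, so one policy is both optimal and perfectly robust. We show that learning such a policy can nevertheless be much harder than learning an optimal one. Consider a generative model with $S$ states, $A$ actions and effective horizon $H$. A policy that is $\varepsilon$-optimal without attack takes $\tilde\Theta(SAH^3/\varepsilon^2)$ samples. We prove that one that is $\varepsilon$-optimal under attack takes $\tilde\Theta(SAH^5/\varepsilon^2)$ samples in the worst case over ISA-MDPs, provided $S\ge (H^5/\varepsilon^2)^4$, $H\gtrsim\log^3S$ and $\varepsilon\lesssim H/\log S$. The lower bound allows unlimited computation and policies with memory. When $S\le H^2/\varepsilon^2$, globally optimizing a robust objective in the empirical model restores the rate $H^3$. However, for polynomially bounded parameters, large enough $H$ and $\varepsilon\lesssim H$, polynomial-time learners of stationary policies still need $\tilde\Omega(SAH^5/\varepsilon^2)$ samples under the randomized Exponential Time Hypothesis. A simple polynomial-time algorithm matches both lower bounds up to logarithmic factors.

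## 1 Introduction

Reinforcement learning agents can lose most of their return when their observations are slightly perturbed. Zhang et al. (2020) modeled this threat by the state-adversarial MDP (SA-MDP), in which an optimal robust policy need not exist. Li et al. (2024; 2025a) argued that realistic perturbations rarely change which action is best. In their ISA-MDP, the Bellman optimal policy keeps its full value under every attack.

Li et al. (2025b) asked whether an algorithm can realize this alignment. They found that standard policy optimization (SPO) tends to produce fragile policies, while adversarially robust policy optimization (ARPO) tends to produce robust policies of low return. They traced this tension to the stationary points of policy gradient methods and proposed a bilevel method, BARPO, to relieve it. A basic question remains: *does the tension belong to these algorithms, or to the learning problem?*

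We answer this question for finite MDPs with a generative model. The setting is generous to the learner, who knows the rewards and the attack neighborhoods and can sample any transition without interference. Exploration and function approximation play no role. If the transitions were known, ordinary dynamic programming would solve the problem.

Even here the tension is real, and its size is a factor of $H^2$. A learner cannot detect small differences between action values. Without an adversary this is harmless, because it can act greedily in one estimated model, and its errors then do not accumulate. An adversary forces it to choose *consistently across confusable states*. We build environments in which nearly every consistent choice repeats a small error throughout the horizon. A good consistent choice exists, but it is statistically or computationally hard to find.

Our contributions are as follows.

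- **A statistical tension.** For large state spaces, every learner needs $\tilde\Omega(SAH^5/\varepsilon^2)$ samples to be both near-optimal and robust (Theorem 3.1).
- **A computational tension.** Under the randomized Exponential Time Hypothesis (rETH), the same bound holds for polynomial-time learners of stationary policies, even in small state spaces (Theorem 3.2).
- **A matching algorithm.** Estimating the natural critic and then minimizing its worst-case shortfall at each observation attains this rate in polynomial time (Theorem 4.1).
- **The value of solving ARPO globally.** For small state spaces, a global solution of empirical ARPO learns at the rate of standard reinforcement learning (Theorem 4.2). Its intractability therefore costs a factor $\tilde\Theta(H^2)$ in samples under rETH.

**Table 1.** Worst-case sample complexity in ISA-MDPs. The lower bounds require the side conditions of Theorems 3.1 and 3.2.

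| Goal | Unlimited computation | Polynomial time |
|---|---|---|
| Natural return (known) | $\tilde\Theta(SAH^3/\varepsilon^2)$ | $\tilde\Theta(SAH^3/\varepsilon^2)$ |
| Robust return, $S\ge(H^5/\varepsilon^2)^4$ | $\tilde\Theta(SAH^5/\varepsilon^2)$ | $\tilde\Theta(SAH^5/\varepsilon^2)$ |
| Robust return, $S\le H^2/\varepsilon^2$ | $\tilde O(SAH^3/\varepsilon^2)$ | $\tilde\Theta(SAH^5/\varepsilon^2)$ under rETH |

## 2 Preliminaries and Notations

**MDP.** An MDP is a tuple $(\mathcal S,\mathcal A,r,P,\gamma,\mu_0)$ with $|\mathcal S|=S\ge2$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and rewards in $[0,1]$. We write $H=1/(1-\gamma)$. The discounted value of a policy $\pi$ is $V^\pi$, and $V^*,Q^*$ are the optimal value functions. Policies may be randomized, and they are stationary unless stated otherwise. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.

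**SA-MDP and ISA-MDP.** An SA-MDP adds a neighborhood $B(s)\subseteq\mathcal S$ containing $s$ for each state. An adversary is a map $\nu$ with $\nu(s)\in B(s)$, and $\pi\circ\nu$ plays $\pi(\cdot\mid\nu(s))$ at $s$. The SA-MDP is an *ISA-MDP* if
$$\arg\max_aQ^*(o,a)=\arg\max_aQ^*(s,a)\qquad\text{for all }s\in\mathcal S,\ o\in B(s).$$

**Robust suboptimality.** Define
$$\mathrm{Gap}(\pi)=\max_\nu\|V^*-V^{\pi\circ\nu}\|_\infty,\qquad \mathrm{Gap}_0(\pi)=V^*(\mu_0)-\min_\nu V^{\pi\circ\nu}(\mu_0).$$
Our upper bounds control $\mathrm{Gap}$, and our lower bounds hold for the smaller quantity $\mathrm{Gap}_0$. The *misalignment* of an SA-MDP is $\Delta=\min_\pi\mathrm{Gap}(\pi)$. Every ISA-MDP has $\Delta=0$.

**Learners.** A learner knows everything except $P$. It makes at most $T$ adaptive queries $(s,a)$, each answered by an independent draw from $P(\cdot\mid s,a)$, and outputs a policy $\hat\pi$. Polynomial time means polynomial in $S,A,H$ and $1/\varepsilon$. Training on natural or attacked rollouts can be simulated in this model.

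**rETH.** This hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{cn}$.

## 3 Optimality-Robustness Tension Beyond Policy Gradients

This section gives two lower bounds. The first comes from a lack of information and the second from a lack of time.

### 3.1 Statistical Tension in Large State Spaces

**Theorem 3.1 (Statistical Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$S\ge(H^5/\varepsilon^2)^4,\qquad H\ge C\log^3S,\qquad 0<\varepsilon\le cH/\log S.$$
*For every learner with*
$$T\le \frac{c\,SAH^5}{\varepsilon^2\log^6S},$$
*there is an ISA-MDP with parameters $S,A,H$ on which $\mathrm{Gap}_0(\hat\pi)>\varepsilon$ with probability at least $9/10$. This holds even if $\hat\pi$ may depend on the entire history of observations, actions and rewards.*

The proof is in Appendix D.

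**Either goal alone is cheap.** The quantity $\mathrm{Gap}_0$ is the sum of the natural suboptimality and the loss caused by attack. The first can be made at most $\varepsilon/2$ with $\tilde O(SAH^3/\varepsilon^2)$ queries (G. Li et al., 2020). The second is zero for a policy that ignores its observations. Theorem 3.1 says that making both at most $\varepsilon/2$ requires about $H^2$ times as many queries.

For example, take $A=2$, $S=H^{13}$ and $H$ large. Then $O(SH^3\log H)$ queries give natural suboptimality at most $1$. With that budget, every learner has robust suboptimality above $H/\log^4H$ on some ISA-MDP. Up to logarithms, this is the whole range of values.

**Idea of the construction.** The agent repeatedly chooses one of $\Theta(SA)$ doors. Each door leads to a random puzzle $j$ with a label $y$, and the adversary hides $y$. The agent escapes by guessing $y$. Otherwise it usually pays a penalty of order $\varepsilon/H$, up to logarithms, and starts again. Behind ordinary doors the label is uniform. Behind one special door it equals a secret $\sigma_j$.

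We arrange that guessing $\sigma_j$ is optimal at every version of puzzle $j$, which gives alignment. Without attack, the agent can read $y$ and escape through any door at little loss. Under attack, it must find the special door. The secrets are sparse parities of bits that are expensive to learn, so even a learner who knows a constant fraction of those bits cannot recognize that door quickly.

### 3.2 Computational Tension

**Theorem 3.2 (Computational Lower Bound).** *Say that a learner succeeds if it outputs a stationary policy with $\mathrm{Gap}_0(\hat\pi)\le\varepsilon$ with probability at least $2/3$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) Assume rETH. Let $A\ge2$ and $H\ge256$ be integer functions of $S$, and let $\varepsilon\in(0,cH]$ be a rational-valued function of $S$. Suppose they are computable in time polynomial in $S$, and that $A$, $H$ and the numerator and denominator of $\varepsilon$ are bounded by a polynomial in $S$. Then no polynomial-time learner with*
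$$T\le \frac{SAH^5}{\varepsilon^2\log^CS}$$
*succeeds on all ISA-MDPs with these parameters for all large $S$.*

*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $A=2$ and $\varepsilon=1$. For any constants $a,\beta>0$, no polynomial-time learner with $T=O(S^aH^{5-\beta})$ succeeds on all ISA-MDPs.*

The proof is in Appendix E. The theorem covers every polynomial-time implementation of SPO, ARPO or BARPO, whatever inner objective it uses.

Both lower bounds use a single fixed adversary and neighborhoods that partition the state space. Such neighborhoods become metric balls of a common radius once the classes are embedded as well-separated clusters.

## 4 Realizing the Alignment at the Optimal Rates

We now give the matching algorithms. Both apply to every finite SA-MDP, and their guarantees degrade linearly with the misalignment $\Delta$.

### 4.1 Robust Extraction from a Natural Critic

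Estimate $Q^*$ by $\hat Q$, and put $\hat\zeta(s,a)=\max_{a'}\hat Q(s,a')-\hat Q(s,a)$. For each observation $o$, solve the linear program
$$\hat\pi(\cdot\mid o)\in\arg\min_{p}\ \max_{s:\,o\in B(s)}\ \sum_ap(a)\hat\zeta(s,a),\tag{1}$$
where $p$ ranges over distributions on $\mathcal A$.

**Theorem 4.1 (Polynomial-Time Upper Bound).** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With $\hat Q$ computed by model-based value iteration from $O(SAH^5\varepsilon^{-2}\log(SA/\delta))$ queries, the policy (1) satisfies*
$$\mathrm{Gap}(\hat\pi)\le H\Delta+\varepsilon$$
*with probability at least $1-\delta$. The running time is polynomial in $S,A,H,1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix F.1. It estimates values to accuracy $O(\varepsilon/H)$ and lets the errors add up over the horizon. In standard reinforcement learning this argument wastes a factor $H^2$. Section 3 shows that under attack the factor cannot be avoided in general.

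### 4.2 Global Solutions of Empirical ARPO

Query each pair $N$ times and form the empirical kernel $\hat P$. Let $\hat V$ denote values in the empirical MDP. That MDP need not be aligned, so we combine its state-wise robust objectives by taking the worst shortfall:
$$\min_\pi\ \max_\nu\ \|\hat V^*-\hat V^{\pi\circ\nu}\|_\infty.\tag{Empirical ARPO}$$

**Theorem 4.2 (Sample Complexity of Empirical ARPO).** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and*
$$N\ge1000\left(H^3/\varepsilon^2+SH\right)\log(4S^2A/\delta).$$
*With probability at least $1-\delta$, every $\hat\pi$ that solves Empirical ARPO to additive accuracy $\varepsilon_{\rm opt}$ satisfies*
$$\mathrm{Gap}(\hat\pi)\le2\Delta+\varepsilon+\tfrac32\varepsilon_{\rm opt}.$$

The proof is in Appendix F.2. For ISA-MDPs with $S\le H^2/\varepsilon^2$, a total of $\tilde O(SAH^3/\varepsilon^2)$ queries therefore suffices. Together with Theorem 3.2(b), this shows that Empirical ARPO cannot be solved to accuracy $1/3$ in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even when the data come from an ISA-MDP.

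## 5 Conclusion

The existence of a policy that is both optimal and robust does not make robustness free to learn. In the regimes of Table 1, it costs a factor $\tilde\Theta(H^2)$ in samples. The cost is unconditional for large state spaces. For small ones, it falls only on computationally bounded learners, under rETH. In the worst case, the tension thus belongs to the learning problem, and reshaping the training objective cannot remove it.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. On the sample complexity of reinforcement learning with a generative model. ICML, 2012.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.
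- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.
- M. Fischer, M. Mirman, S. Stalder, M. Vechev. Online robustness training for deep reinforcement learning. arXiv, 2019.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
- T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
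- H. Li et al. Towards optimal adversarial robust Q-learning with Bellman infinity-error. ICML, 2024.
- H. Li et al. Towards optimal adversarial robust reinforcement learning with infinity measurement error. arXiv:2502.16734, 2025a.
- H. Li et al. On the tension between optimality and adversarial robustness in policy optimization. arXiv:2512.01228, 2025b.
- L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.
- M. Littman. Memoryless policies: theoretical limitations and practical results. SAB, 1994.
- L. Schmidt et al. Adversarially robust generalization requires more data. NeurIPS, 2018.
- L. Shi et al. The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS, 2023.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.
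- M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- S. Singh, R. Yee. An upper bound on the loss from approximate optimal-value functions. Machine Learning, 1994.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

## A Outline of Appendix

- **Appendix B** discusses related work and the origins of our tools.
- **Appendix C** develops a device shared by both lower bounds.
- **Appendices D and E** prove Theorems 3.1 and 3.2.
- **Appendix F** proves Theorems 4.1 and 4.2.
- **Appendix G** discusses limitations.

## B Related Work

**Attacks on observations.** The model is due to Zhang et al. (2020) and Li et al. (2024; 2025a), and our question comes from Li et al. (2025b). These works study the existence of optimal robust policies, error measures and stationary points. They do not determine the sample complexity. Training a robust policy from a separately learned critic, as in (1), was proposed by Fischer et al. (2019). When neighborhoods form a partition, an ISA-MDP carries a $\pi^*$-irrelevant abstraction in the sense of L. Li et al. (2006). Our bounds therefore also apply to learning a policy that respects such an abstraction.

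**Learning with a generative model.** The rate $SAH^3/\varepsilon^2$ was established for values by Azar et al. (2012), and for policies by Sidford et al. (2018), Agarwal et al. (2020) and G. Li et al. (2020). We use the self-loop gadget and the total-variance method of Azar et al. (2012). Confining a factor $S$ to a lower-order term follows Azar et al. (2017). The proof of Theorem 4.1 adapts the classical argument of Singh and Yee (1994). Shi et al. (2023) determine the sample cost of a different kind of robustness, to perturbed transitions.

**Lower bounds.** In supervised learning, robustness can require more data (Schmidt et al., 2018) or more computation (Bubeck et al., 2019). Planning in a known model is NP-hard for memoryless policies under partial observability (Littman, 1994) and for general robust MDPs (see Kitamura et al., 2026). Planning in a known ISA-MDP is easy, so those results do not apply here. We borrow Littman's use of one observation per Boolean variable.

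Kane et al. (2022; 2023) prove computational-statistical gaps for linear function approximation over exponentially many states. From them we take the idea of hiding a satisfying assignment in a signal too weak to sample. Our instances are tabular, and our gap is a tight polynomial one. Lemma C.1 is a coupling argument in the spirit of Simchowitz et al. (2017). The sparse parities and their spot checks are standard devices from secret sharing and probabilistically checkable proofs.

## C Hiding Small Differences in Value

**Excess values.** In both constructions, most rewards equal $1/2$. We work with the *excess value* $U=V-H/2$, which is the value function for the rewards $r-1/2$.

**Reservoirs.** Let $H\ge4$ and $0<u\le H/4$. Let $\bot$ be an absorbing state with reward $0$. A *reservoir* is a state with reward $1$, and its state-action pairs are called *arms*. An arm moves to $\bot$ with probability $e$ and otherwise stays put. It is *plain* if $e=e_0$ and *good* if $e=e_u$, where
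$$e_0=\frac1{H-1},\qquad e_u=\frac{H-2u}{(H+2u)(H-1)}.$$
Repeating an arm forever has value $H/(1+(H-1)e)$. Hence a reservoir has optimal excess value $u$ if it has a good arm, and $0$ otherwise. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(e_u)\,\|\,\mathrm{Ber}(e_0)\big)\le\frac{(e_0-e_u)^2}{e_0(1-e_0)}=\frac{16u^2}{(H+2u)^2(H-2)}\le\frac{32u^2}{H^3}.\tag{2}$$

**Blocks and columns.** The arms are divided into $n$ *blocks*. Each block consists of $D$ *columns* of one or two arms. Block $v$ has a hidden bit $x_v$ and a hidden *marked column* $k_v\in[D]$. All arms are plain, except that the marked column may contain one good arm. Whether it does, and which arm it is, is a known function of $x_v$.

*Opening* column $k$ of block $v$ is an idealized query. It returns $x_v$ if $k=k_v$, and "empty" otherwise.

**Lemma C.1 (Simulation by Openings).** *Let $\eta\in(0,1)$. Every learner with at most $T$ queries can be simulated exactly by an algorithm that makes the same queries to pairs other than arms, and accesses arms only through openings.*

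*Let $I$ be the set of blocks whose marked column is opened. Suppose the $k_v$ are independent and uniform, and that they are independent of $x$ and of all transitions other than those of arms. Then*
$$\mathbb E|I|\le2\eta n+\frac{128u^2T}{\eta^2H^3D}.\tag{3}$$
*For rational parameters, the expected overhead of the simulation is polynomial in $nD$, $T$, $H^3/u^2$ and the bit length of the parameters.*

*Proof.* Put $L=\lfloor\eta^2H^3/(64u^2)\rfloor$. The *tape* of a column consists of the first $L$ outcomes of each of its arms. Let $\rho_\emptyset$ be its law if the column is unmarked, and $\rho_b$ its law if the column is marked and $x_v=b$. By (2) and Pinsker's inequality, $\mathrm{TV}(\rho_\emptyset,\rho_b)\le\eta/2$. Thus the pointwise minimum $\underline\rho=\min(\rho_\emptyset,\rho_0,\rho_1)$ has total mass $1-\theta$ with $\theta\le\eta$.

For each column independently, draw $z\sim\rho_\emptyset$ and keep it as the tape with probability $\underline\rho(z)/\rho_\emptyset(z)$. If it is not kept, open the column. This reveals the true law $\rho$, and we draw the tape from $(\rho-\underline\rho)/\theta$. The resulting tape has law exactly $\rho$.

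Now run the learner, answering queries to arms from the tapes. When an arm is queried for the $(L+1)$-st time, open its column if it is not yet open, and generate all further outcomes from the true law. The simulation is exact. The total number $Y$ of openings satisfies
$$\mathbb EY\le\eta nD+\frac T{L+1}\le\eta nD+\frac{64u^2T}{\eta^2H^3}.$$

Fix a block $v$, let $Y_v$ count its openings, and condition on all randomness except $k_v$. If every opening in block $v$ were answered "empty", the simulator would open a fixed list of $t$ distinct columns there. The actual run follows this list until it meets $k_v$. Hence $\Pr(v\in I)=t/D$.

Given that $k_v$ is on the list, its mean position is $(t+1)/2$. If it is not, all $t$ columns are opened. Thus $\mathbb EY_v\ge t/2$. Removing the conditioning and summing over $v$ gives $\mathbb E|I|\le2\,\mathbb EY/D$, which proves (3).

For the running time, sample the residual law by drawing $z\sim\rho$ and accepting with probability $1-\underline\rho(z)/\rho(z)$. This takes $1/\theta$ trials on average and is needed with probability $\theta$. All probabilities involved are explicit rationals of polynomial length. ∎

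## D Analysis of the Statistical Lower Bound

### D.1 Notations

Set
$$N=\lceil H^5/\varepsilon^2\rceil,\quad \ell=\lceil\log_2H\rceil,\quad q=\lceil\log_2(200\ell N)\rceil,\quad n=6N\ell q,\quad m=600Nn,$$
$$d=\lfloor\log_2(S/8)\rfloor,\quad d'=\lfloor\log_2(S/(16n))\rfloor,\quad \tau=d+\ell+3,\quad K=2^dA,\quad D=2^{d'}A,$$
$$u=\frac{1024\,q\ell\tau\,\varepsilon}{H},\qquad w=\gamma^{q+d'+1}u,\qquad \kappa=\frac w{2q\ell},\qquad R=\Big\lfloor\frac H{16\tau}\Big\rfloor.$$

Take $C$ large and $c$ small. The hypotheses of Theorem 3.1 give $H^3\le N\le2S^{1/4}$. So $N$ exceeds any prescribed constant, $d'\ge0$, and $\ell,q,\tau,d'$ are all $O(\log S)$. Consequently
$$H\ge16q\ell\tau,\quad u\le q\ell\le H/4,\quad w\ge u/2,\quad \kappa\le\tfrac12,\quad K\ge\frac{SA}{16},\quad D\ge\frac{SA}{32n}.\tag{4}$$

### D.2 Preparations

Consider $q$-element sets $E_{j,t}\subseteq[n]$, indexed by $j\in[m]$ and $t\in[\ell]$. Call $j$ *fresh over* $J\subseteq[n]$ if
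$$E_{j,t}\not\subseteq J\cup E_{j,1}\cup\dots\cup E_{j,t-1}\qquad\text{for every }t\in[\ell].$$

**Lemma D.1 (Fresh Set System).** *The sets can be chosen so that, for every $J$ with $|J|\le n/3$, at most $m/(100N)$ indices are not fresh over $J$.*

*Proof.* Choose the sets independently and uniformly, and fix $J$. The union above has size at most $n/3+\ell q\le n/2$. Each $j$ therefore fails to be fresh with probability at most $\ell2^{-q}\le1/(200N)$, independently of the others. By the Chernoff bound, more than $m/(100N)$ indices fail with probability at most $e^{-m/(600N)}=e^{-n}$. A union bound over at most $2^n$ sets $J$ finishes the proof. ∎

Fix such a system, which the learner may know. For $x\in\{0,1\}^n$, define the *secret* $\sigma_j\in\{0,1\}^\ell$ by
$$\sigma_{j,t}=\bigoplus_{v\in E_{j,t}}x_v.$$

**The environment.** The hidden parameters are $x$, the marked columns $k_1,\dots,k_n\in[D]$, and a special door $i^*\in[K]$. All trees below are complete binary trees. At an internal node, action $0$ selects the left child and every other action selects the right child. Rewards are $1/2$ unless specified.

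1. *Hub.* The initial state $h$ is the root of a tree of depth $d$. Its $K$ leaf-action pairs are the *doors*. A door leads to the state $(j,y,\emptyset)$, with $j$ uniform on $[m]$. For an ordinary door, $y$ is independent and uniform on $\{0,1\}^\ell$. For door $i^*$, we have $y=\sigma_j$.

2. *Guess states.* These are the triples $(j,y,g)$, where $g$ is a binary string of length at most $\ell$. If $|g|<\ell$, action $0$ appends $0$ to $g$ and every other action appends $1$. If $|g|=\ell$, action $0$ *gives up* and moves to the penalty state, and every other action *commits*. A commit succeeds with probability
$$p(y,g)=\begin{cases}1,&g=y,\\2^{-\ell},&g\ne y.\end{cases}$$
On failure it moves to the penalty state. On success it moves to the root of the certificate tree $(j,t,g_t)$, with $t$ uniform on $[\ell]$.

3. *Penalty state.* It has reward $1/2-\kappa$ and moves to $h$.

4. *Certificate trees.* For $b\in\{0,1\}$, tree $(j,t,b)$ has depth $q-1$. Its leaves are the vectors $z\in\{0,1\}^{E_{j,t}}$ of parity $b$. From leaf $z$, every action moves to the root of the search tree $(v,z_v)$, with $v$ uniform on $E_{j,t}$.

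5. *Search trees.* For $v\in[n]$ and $b\in\{0,1\}$, tree $(v,b)$ has depth $d'$. Its leaves are reservoirs, and its $D$ arms are numbered. Column $k$ of block $v$ consists of arm $k$ in each of the trees $(v,0)$ and $(v,1)$. The only good arm of block $v$ is arm $k_v$ of tree $(v,x_v)$.

The hub has at most $S/4$ states, and so do all the search trees together. The other states, including $\bot$, number at most
$$2m4^\ell+2m\ell2^q+2=O(N^3\log^4N)\le S/2.$$
Add unreachable absorbing states to obtain exactly $S$ states.

Let $B(j,y,g)=\{(j,y',g):y'\in\{0,1\}^\ell\}$, and let $B(s)=\{s\}$ elsewhere. Let $\nu_0$ be the adversary that replaces $y$ by $0^\ell$. Neither the rewards nor the neighborhoods depend on the hidden parameters.

**Lemma D.2 (Alignment).** *Every such environment is an ISA-MDP, and $U^*(h)=\gamma^{\tau-2}w$.*

*Proof.* The root of search tree $(v,b)$ has optimal excess value $\gamma^{d'}u\,\mathbf 1[b=x_v]$. In certificate tree $(j,t,b)$, the best leaf agrees with $x$ in all $q$ coordinates if $b=\sigma_{j,t}$, and in $q-1$ coordinates otherwise. So a successful commit with guess $g$, followed by optimal play, is worth
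$$W_j(g)=w\Big(1-\frac{\operatorname{dist}(g,\sigma_j)}{q\ell}\Big),$$
where $\operatorname{dist}$ is Hamming distance.

We now exhibit a solution of the Bellman optimality equations. Assign excess value $\gamma^{\tau-2}w$ to $h$. A move to the penalty state is then worth $F=\gamma^\tau w-\gamma\kappa$. By (4), $\gamma^\tau\ge1-1/(2q\ell)$, and hence
$$w\big(1-1/(q\ell)\big)<F<w.$$
Thus $W_j(g)>F$ if $g=\sigma_j$, and $W_j(g)<F$ otherwise.

At a state $(j,y,g)$ with $|g|=\ell$, giving up is worth $F$ and committing is worth $F+p(y,g)(W_j(g)-F)$. Since $p(y,g)>0$, committing is strictly better if $g=\sigma_j$ and strictly worse otherwise. Backward induction gives, for all $g$,
$$U(j,y,g)=\gamma^{\ell-|g|}\Big(F+\mathbf 1[g\text{ is a prefix of }\sigma_j]\;p(y,\sigma_j)(w-F)\Big).$$
In particular $U(j,y,\emptyset)\le\gamma^\ell w$, with equality for $y=\sigma_j$. Door $i^*$ attains this bound. Backing up through the hub therefore yields $\gamma^{d+1+\ell}w=\gamma^{\tau-2}w$ at $h$, as assigned. By uniqueness of the Bellman fixed point, $U=U^*$.

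It remains to compare optimal actions across $y$. For $|g|=\ell$ they depend only on whether $g=\sigma_j$. If $g$ is a proper prefix of $\sigma_j$, they are exactly the actions that append the next bit of $\sigma_j$. For every other $g$ with $|g|<\ell$, all actions are optimal. In no case does the set depend on $y$. ∎

A *round* starts at each visit to $h$. For a possibly history-dependent policy $\pi$, define its *reference run* as follows. Make every door ordinary, run $\pi$ against $\nu_0$ from $h$, and stop at the first successful commit or after $R$ rounds. The law of this run does not depend on the hidden parameters. Let $\lambda_i(\pi)$ be the probability that it uses door $i$. Then
$$\sum_i\lambda_i(\pi)\le R.\tag{5}$$

**Lemma D.3 (A Robust Policy Must Locate the Door).** *If $\lambda_{i^*}(\pi)\le1/4$, then $\mathrm{Gap}_0(\pi)\ge2\varepsilon$.*

*Proof.* In each round of the reference run, $y$ is uniform and independent of everything the policy sees before its commit is resolved. The round therefore succeeds with probability at most $2\cdot2^{-\ell}\le2/H$. Since $2R/H\le1/4$, with probability at least $1/2$ all $R$ rounds end in the penalty state and none uses door $i^*$. The true run has the same law until it uses that door, so the event has the same probability there.

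On this event, $R$ penalties are paid before time $R\tau\le H/16$, each with discount factor at least $1/2$.

Before a reservoir is reached, penalties are the only nonzero excess rewards. No reservoir is reached before time $(\tau-2)+(q+d'+1)$, and the expected excess return from a reservoir is at most $u$. Reservoirs thus contribute at most $\gamma^{\tau-2}w=U^*(h)$. It follows that
$$V^*(h)-V^{\pi\circ\nu_0}(h)\ge\frac{\kappa R}4\ge\frac14\cdot\frac u{4q\ell}\cdot\frac H{32\tau}=2\varepsilon.\qquad∎$$

### D.3 Main Lower Bound

*Proof of Theorem 3.1.* Draw $x$ and the marked columns uniformly and independently. Replace the learner by the simulator of Lemma C.1 with $\eta=1/2400$. Let $\Pr_i$ be the law of the experiment with special door $i$, and let $\Pr_0$ be its law when all doors are ordinary.

Generate the successive answers $(j_{i,t},y_{i,t})_{t\ge1}$ of each door $i$ in advance. Call door $i$ *fresh over* $J$ if, for every $t\le N$, the index $j_{i,t}$ is fresh over the union of $J$ and all the sets belonging to $j_{i,1},\dots,j_{i,t-1}$. Let $\mathcal E_i$ be the event that

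- door $i$ is queried at most $N$ times,
- door $i$ is fresh over the final set $I$ of Lemma C.1, and
- $\lambda_i(\hat\pi)\le1/4$.

**Step 1: $\Pr_i(\mathcal E_i)=\Pr_0(\mathcal E_i)$.** Condition on the marked columns, on all the indices $j_{i',t}$, and on all random bits used by the learner, the simulator and the known transitions. These have the same law under both measures and are independent of $x$.

The simulator is now a deterministic decision tree that reads bits $x_v$ and labels $y_{i',t}$. A leaf specifies which of these variables were read and their values. It is reached exactly when those variables take those values, and it determines whether $\mathcal E_i$ holds.

Fix a leaf at which $\mathcal E_i$ holds. Under $\Pr_0$, all the variables it reads are independent and uniform. Under $\Pr_i$, the bits $(x_v)_{v\in I}$ and the bits of the labels read from door $i$ are linear forms in $x$ over $\mathbb F_2$. List the coordinates in $I$ first, and then the label bits in order. By freshness, each label bit involves a coordinate absent from all earlier forms. The forms are therefore linearly independent, and their values are jointly uniform. Labels from other doors are independent and uniform as well.

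The leaf thus has the same probability under both measures. Summing over leaves and removing the conditioning proves the claim.

**Step 2: $\mathcal E_i$ is likely under $\Pr_0$ for a uniform door $i$.** We bound four sources of failure.

(i) The fraction of doors queried more than $N$ times is at most $T/(KN)\le0.01$, for small $c$.

(ii) We have $u^2=O(\varepsilon^2H^{-2}\log^6S)$. By (3) and (4), for small $c$,
$$\mathbb E_0|I|\le\frac n{1200}+\frac{4096\,n\,u^2T}{\eta^2H^3SA}\le\frac n{600}.$$
Hence $\Pr_0(|I|>n/6)\le0.01$.

(iii) Fix $J$ with $|J|\le n/6$. The unions in the definition of a fresh door have size at most $n/6+N\ell q=n/3$. By Lemma D.1, each door fails to be fresh over $J$ with probability at most $0.01$, independently across doors. Apply Hoeffding's inequality and a union bound over $J$. Except with probability $2^ne^{-K/5000}\le0.01$, at most $0.02K$ doors fail for every such $J$. This includes the adaptively chosen set $I$ whenever $|I|\le n/6$.

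(iv) By (5), the fraction of doors with $\lambda_i(\hat\pi)>1/4$ is at most $4R/K\le0.01$.

Combining the two steps gives
$$\frac1K\sum_i\Pr\nolimits_i(\mathcal E_i)=\frac1K\sum_i\Pr\nolimits_0(\mathcal E_i)\ge0.94.$$
So for some fixed choice of the hidden parameters, $\lambda_{i^*}(\hat\pi)\le1/4$ with probability at least $0.94$. Lemmas D.2 and D.3 complete the proof. ∎

## E Analysis of the Computational Lower Bound

### E.1 Preparations

We use two published results.

- *Sparsification* (Impagliazzo et al., 2001). Under rETH, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $2^{o(M)}$.
- *Quasilinear PCPs* (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). There are a rational $\alpha\in(0,1)$, an integer $p\ge1$, and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas $\varphi$ with $m=O(M\log^pM)$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the clauses of $\varphi$.

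By repeating literals and the list of clauses, we may assume that $m\ge M$ and that every clause has exactly three literals, indexed by $\mathbb Z_3$.

Let $H\ge256$ and $\varepsilon\le\alpha H/128$. Put
$$\ell=\lceil\log_2H\rceil,\qquad\kappa=\frac{64\varepsilon}{\alpha H}\le\frac12,\qquad u=8\kappa.$$

**The environment.** For each clause $j$ and each $i\in\mathbb Z_3$, there are states $(j,i,t)$ with $t\in[\ell]$, and a reservoir $z_{j,i}$. The initial state is $(j,0,1)$, with $j$ uniform.

At $(j,i,t)$, the action assigns a truth value to the variable of literal $(j,i)$. Action $0$ means false and every other action means true.

- If the action satisfies the literal, the reward is $1/2$. The next state is $(j,i,t+1)$, or $z_{j,i}$ if $t=\ell$.
- Otherwise the reward is $1/2-\kappa$, and the next state is $(j,i+1,1)$.

The neighborhood of $(j,i,t)$ consists of all such states with the same variable. Other states have singleton neighborhoods. The adversary $\nu_0$ maps each neighborhood to a fixed representative. There are $3m(\ell+1)+1$ states including $\bot$, and we pad as needed.

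Each reservoir is a block of $D=A$ columns with one arm each, so $n=3m$. Given a satisfying assignment $\sigma$, the bit of block $(j,i)$ is the truth value of that literal under $\sigma$. The marked arm is good exactly when this bit is $1$. Everything except the arms can be computed from $\varphi$ alone.

**Lemma E.1 (Alignment).** *If $\sigma$ satisfies $\varphi$, the environment is an ISA-MDP.*

*Proof.* Let $G=\gamma^\ell u$. For a literal that is true under $\sigma$, set $U(j,i,t)=\gamma^{\ell-t+1}u$. For a false literal, set
$$U(j,i,t)=F_{j,i}:=-\kappa+\gamma U(j,i+1,1).$$
Every clause has a true literal, so this recursion ends within two steps. Since $\gamma^{\ell+2}\ge1/2$,
$$0<\gamma^2G-2\kappa\le F_{j,i}<G.$$

At a true literal, a satisfying action is worth $U(j,i,t)\ge G$, and a falsifying action is worth at most $\gamma G-\kappa<G$. At a false literal, a falsifying action is worth $F_{j,i}$. A satisfying action there is worth $\gamma F_{j,i}$ or $0$, both strictly smaller.

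Hence $U$ solves the Bellman optimality equations. The optimal actions are exactly those that agree with $\sigma$, and they depend only on the variable. ∎

**Lemma E.2 (Rounding).** *Given a stationary policy $\pi$, set a variable to true if $\pi$ plays true at its representative with probability greater than $1/2$. If $\mathrm{Gap}_0(\pi)\le\varepsilon$ in the environment above, this assignment violates at most an $\alpha/2$ fraction of the clauses.*

*Proof.* Suppose clause $j$ is violated, and run $\pi\circ\nu_0$ from $(j,0,1)$. Until a reservoir is reached, each action falsifies its literal with conditional probability at least $1/2$. Reaching a reservoir requires $\ell$ consecutive satisfying actions, so it happens by time $H/2$ with probability at most $(H/2)2^{-\ell}\le1/2$.

At each time $0\le t\le H/2$, a penalty is therefore paid with probability at least $1/4$, and $\gamma^t\ge1/2$. The excess value from $(j,0,1)$ is thus at most
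$$u-\kappa H/16\le-\kappa H/32=-2\varepsilon/\alpha.$$
The optimal excess value there is positive. If a fraction $\theta$ of the clauses is violated, we obtain $\mathrm{Gap}_0(\pi)\ge2\theta\varepsilon/\alpha$. ∎

### E.2 Main Reduction

*Proof of Theorem 3.2.* Suppose a successful learner exists. By clocking it, we may assume that it obeys its time and query bounds on every sequence of answers. Apply Lemma C.1 with a rational $\eta$ chosen below, and put
$$b=6\eta m+\frac{128u^2T}{\eta^2H^3A},\qquad s=\lfloor12b\rfloor.$$
Cut the simulation off at twelve times its polynomial bound on expected running time.

Given $\varphi$, draw one random string for the simulation. Enumerate all lists of at most $s$ triples (block, column, bit). For each list, run the simulation on that string. Answer an opening with the listed bit if its block and column appear on the list, and with "empty" otherwise. Round the output as in Lemma E.2. Accept if some resulting assignment violates less than an $\alpha$ fraction of the clauses. The running time is $(6mA+1)^s$ times a polynomial.

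An unsatisfiable input is never accepted. For a satisfiable input, fix a satisfying assignment $\sigma$ and consider its environment with uniformly random marked columns. By Lemma E.1, the learner succeeds there with probability at least $2/3$. By Markov's inequality, the events $|I|>s$ and "the cutoff is exceeded" each have probability at most $1/12$.

So with probability at least $1/2$, the run succeeds within the cutoff and $|I|\le s$. The list $\{(v,k_v,x_v):v\in I\}$ then reproduces this run exactly, and Lemma E.2 implies acceptance. Repetition reduces the error below $1/3$.

*(a)* Take $S=m\lceil\log_2m\rceil^2$. Since $H$ is polynomial in $S$, we have $\ell=O(\log m)$, so the construction fits in $S$ states for large $m$. Choose $\eta=\lceil\log_2M\rceil^{-(p+2)}$ and $C=3p+8$. As $u=O(\varepsilon/H)$,
$$s=O\Big(\eta m+\frac S{\eta^2\log^CS}\Big)=O\Big(\frac M{\log^2M}\Big).$$
Since $A$ is polynomial in $M$, we decide 3-SAT in time $2^{O(M/\log M)}$. This contradicts rETH.

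*(b)* Take $H=m^k$ for an integer $k>(a+3)/\beta$. Let $S=3m(\ell+1)+1$ and $\eta=1/(200m)$. For large $m$,
$$b\le0.03+O(m^2S^aH^{-\beta})<1/12.$$
Thus $s=0$, and we decide 3-SAT in randomized polynomial time. ∎

## F Analysis of the Upper Bounds

Let $\zeta(s,a)=V^*(s)-Q^*(s,a)\ge0$. For a stationary policy $\pi$, let $P_\pi$, $r_\pi$ and $\zeta_\pi$ denote averages over $a\sim\pi(\cdot\mid s)$. The matrix $G_\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}$ is nonnegative and has row sums $H$. The Bellman equations give
$$V^*-V^\pi=G_\pi\zeta_\pi,\qquad\text{so}\qquad\zeta_\pi\le V^*-V^\pi\le H\|\zeta_\pi\|_\infty.\tag{6}$$

### F.1 Robust Extraction

We use Theorem 1 of Azar et al. (2012). For $\xi,\delta\in(0,1)$, model-based Q-value iteration with $O(SAH^3\xi^{-2}\log(SA/\delta))$ samples and $O(H\log(6H/\xi))$ iterations returns $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\xi$, with probability at least $1-\delta$.

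*Proof of Theorem 4.1.* Take $\xi=\varepsilon/(4H)$, so that $\|\hat\zeta-\zeta\|_\infty\le2\xi$ on this event. Let $\pi^\circ$ attain $\Delta$. If $o\in B(s)$, some adversary has $\nu(s)=o$. Applying (6) to $\pi^\circ\circ\nu$ gives
$$\sum_a\pi^\circ(a\mid o)\zeta(s,a)\le\Delta.$$
The optimum of (1) is therefore at most $\Delta+2\xi$. Consequently $\|\zeta_{\hat\pi\circ\nu}\|_\infty\le\Delta+4\xi$ for every $\nu$. By (6), $\mathrm{Gap}(\hat\pi)\le H\Delta+\varepsilon$. ∎

### F.2 Empirical ARPO

Write $\operatorname{Var}_\pi f=P_\pi f^2-(P_\pi f)^2$, with all operations taken entrywise.

**Lemma F.1 (Total Variance).** *Let $f:\mathcal S\to\mathbb R$, $g=(\mathrm{Id}-\gamma P_\pi)f$ and $F=\|G_\pi|g|\|_\infty$. Then $\|f\|_\infty\le F$ and*
$$\gamma\,G_\pi\sqrt{\operatorname{Var}_\pi f}\le\sqrt{2H}\,F.$$

*Proof.* The first claim follows from $f=G_\pi g$. Next, $\gamma(P_\pi f)^2\ge(\gamma P_\pi f)^2=(f-g)^2\ge f^2-2F|g|$. Hence
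$$\gamma\operatorname{Var}_\pi f\le-(\mathrm{Id}-\gamma P_\pi)f^2+2F|g|.$$
Applying $G_\pi$ gives $\gamma G_\pi\operatorname{Var}_\pi f\le2F^2$. The Cauchy–Schwarz inequality in each row of $G_\pi$ finishes the proof. ∎

**Lemma F.2 (Uniform Relative Error).** *With $N$ as in Theorem 4.2, with probability at least $1-\delta$, every stationary policy $\pi$ satisfies*
$$\|\hat V^\pi-V^\pi\|_\infty\le\frac\varepsilon8+\frac13\|V^*-V^\pi\|_\infty.$$

*Proof.* Let $\iota=\log(4S^2A/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the following hold for every row $P=P(\cdot\mid s,a)$ and every $s'$:
$$|(\hat P-P)V^*|\le\sqrt{\frac{2\iota\operatorname{Var}_PV^*}N}+\frac{H\iota}N,\qquad|\hat P(s')-P(s')|\le\sqrt{\frac{2\iota P(s')}N}+\frac\iota N.$$
For any $f$, write $(\hat P-P)f=\sum_{s'}(\hat P(s')-P(s'))(f(s')-Pf)$. The second bound and Cauchy–Schwarz give, simultaneously for all $f$,
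$$|(\hat P-P)f|\le\sqrt{\frac{2S\iota\operatorname{Var}_Pf}N}+\frac{2S\iota\|f\|_\infty}N.$$
By Jensen's inequality and the law of total variance, the bounds for $V^*$ and $f$ also hold for $\hat P_\pi-P_\pi$, with $\operatorname{Var}_\pi$ in place of $\operatorname{Var}_P$.

Fix $\pi$ and define
$$e=\gamma(\hat P_\pi-P_\pi)\hat V^\pi,\qquad X=\|G_\pi|e|\|_\infty,\qquad\rho=\|V^*-V^\pi\|_\infty,\qquad W=V^*-\hat V^\pi.$$
Since $\hat V^\pi-V^\pi=G_\pi e$, it suffices to bound $X$. We have
$$(\mathrm{Id}-\gamma P_\pi)V^*=r_\pi+\zeta_\pi\ge0,\qquad(\mathrm{Id}-\gamma P_\pi)W=\zeta_\pi-e.$$
So Lemma F.1 applies to $V^*$ with $F\le H$, and, by (6), to $W$ with $F\le\rho+X$. Substitute $\hat V^\pi=V^*-W$ in the definition of $e$, use the concentration bounds, and apply $G_\pi$. This yields
$$X\le2\sqrt{\frac{H^3\iota}N}+\frac{H^2\iota}N+\Big(2\sqrt{\frac{SH\iota}N}+\frac{2SH\iota}N\Big)(\rho+X)\le0.07\,\varepsilon+\frac{\rho+X}4.$$
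Rearranging gives $X\le\varepsilon/8+\rho/3$. ∎

*Proof of Theorem 4.2.* Work on the event of Lemma F.2 and put $\xi=\varepsilon/8$. Applying the lemma to an optimal policy gives $\hat V^*\ge V^*-\xi$.

Let $\bar\pi$ be optimal in the empirical MDP, and put $\bar\rho=\|V^*-V^{\bar\pi}\|_\infty$. Then $\bar\rho\le\xi+(\xi+\bar\rho/3)$, so $\bar\rho\le3\xi$. The lemma now gives $\hat V^*\le V^{\bar\pi}+2\xi\le V^*+2\xi$.

Let $\pi^\circ$ attain $\Delta$. For every $\nu$,
$$\hat V^*-\hat V^{\pi^\circ\circ\nu}\le2\xi+\Delta+(\xi+\Delta/3).$$
The optimum of Empirical ARPO is thus at most $3\xi+4\Delta/3$.

Finally, fix $\nu$ and let $\rho=\|V^*-V^{\hat\pi\circ\nu}\|_\infty$. Passing from $V^*$ to $\hat V^*$, then to $\hat V^{\hat\pi\circ\nu}$, and then to $V^{\hat\pi\circ\nu}$, we get
$$\rho\le\xi+\big(3\xi+\tfrac43\Delta+\varepsilon_{\rm opt}\big)+\big(\xi+\rho/3\big).$$
Hence $\rho\le\tfrac{15}2\xi+2\Delta+\tfrac32\varepsilon_{\rm opt}\le\varepsilon+2\Delta+\tfrac32\varepsilon_{\rm opt}$. ∎

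## G Limitations and Future Work

Our results concern the worst case over finite MDPs and leave logarithmic gaps. The hard instances have small action gaps. They do not contradict the empirical gains of BARPO, and we have not tested whether the same mechanism operates in control benchmarks.

Two questions remain open. First, for unlimited computation we do not determine the rate when $H^2/\varepsilon^2<S<(H^5/\varepsilon^2)^4$, and we have not optimized the exponent $4$. Second, Theorem 3.2 is restricted to stationary policies. It is unknown whether policies with memory allow efficient learning at a better rate in small state spaces. By Theorem 3.1, they cannot in large ones.
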